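# A Short Proof of the Linearization Theorem for High-dimensional Spatial Panel Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Uniform inference on large spatial panel networks rests on a theorem of Chernozhukov, Huang and Wang that linearizes a debiased-regularized GMM estimator. This paper gives a short proof. An exact identity expresses the remainder through the sample moments at the first-step estimator, which the Dantzig constraint keeps small by construction. The argument needs neither a Gaussian approximation nor any orthogonality property of the estimated debiasing matrix. It covers two terms missing from the original expansion and removes one of the two summands in the original bound. A counterexample shows that one closed-form rate entering that bound is too small in general. The rates proved here in its place still deliver the final rate of the original paper.

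*Keywords*: Dantzig selector, debiasing, GMM, high-dimensional time series, spatial panel data

## 1 Introduction

A network model with unknown links can have far more parameters than time periods. Regularization makes estimation possible, but its bias must be removed before the links can be tested. Chernozhukov, Huang and Wang (2021), henceforth CHW, do this for spatial panels with endogenous regressors and dependent data. Their central result, Theorem 3.2, writes the error of the debiased estimator as a sample mean plus a uniformly small remainder. Confidence bands then come from existing limit theorems for sample means.

Debiasing in linear regression was developed by Zhang and Zhang (2014) and van de Geer et al. (2014), among others. Belloni et al. (2018) and Caner and Kock (2018) treat GMM with independent data. The usual proof shows that the estimated debiasing matrix nearly inverts the sample Jacobian. This is immediate when the matrix is computed under that constraint. In CHW, however, it is assembled from five separately regularized matrices, and the proof has to track them in several norms.

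The present proof avoids this step. Let $H$ be the population debiasing matrix, $G$ and $\bar G$ the population and sample Jacobians, and $\hat g$ the sample moments. The remainder is exactly
$$r_n=(H-\hat H)\,\hat g(\hat\theta)+H(G-\bar G)(\hat\theta-\theta^0).$$
The first-step estimator satisfies $|\hat g(\hat\theta)|_\infty\le\lambda_n$ by definition, so each term is a product of two small factors.

The paper differs from CHW in three respects. First, after one standard tail inequality the proof is deterministic, and it handles the five matrices together. Second, the expansion includes the errors due to the nuisance parameters and to thresholding. Third, it proves the row-sum rates for the debiasing matrix, which CHW obtain by analogy and which need correction (Remark 3.1).

The closest earlier argument is in Javanmard and Montanari (2018, proof of Theorem 3.13). They compare the debiased Lasso with its known-covariance version and control the difference through the Lasso optimality conditions. The identity above carries that idea to overidentified GMM with nuisance parameters. The consistency proof uses the cone argument of Candès and Tao (2007), in the form of Gautier and Tsybakov (2011). The matrix bounds in Lemma A.2 are due to Bickel and Levina (2008) and Cai et al. (2011), and are reproved here.

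For a vector, $|\cdot|_a$ is the $\ell_a$ norm. For a matrix, $|\cdot|_1$, $|\cdot|_\infty$ and $|\cdot|_2$ are the maximal column-sum, maximal row-sum and spectral norms. Further, $|\cdot|_{\max}$ is the largest absolute entry and $|\cdot|_0$ counts the nonzero entries. Write $\mathsf E_n$ for the average over $t=1,\dots,n$ and $\|\cdot\|_r$ for the $L^r$ norm, and put $0^0=0$. The symbol $\lesssim$ hides a constant, for all large $n$. "$Y_n\lesssim_{\mathrm P}a_n$ on $\mathcal E_n$" means $Y_n\mathbf 1_{\mathcal E_n}=O_{\mathrm P}(a_n)$.

Section 2 describes the model and the estimator, and Section 3 states the results. Appendix A contains the proofs and Appendix B the counterexample.

## 2 Model and Estimation

### 2.1 Model Specification

For units $j=1,\dots,p$ and periods $t=1,\dots,n$, the model is
$$y_{j,t}=\rho^0w_j^\top y_t+\delta_j^{0\top}y_t+\beta^{0\top}u_{j,t}+\varepsilon_{j,t}.$$
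Here $w_j$ holds the observed links, $\delta_j^0$ is a sparse deviation from them, and $u_{j,t}$ are covariates. Collect the free parameters in $\theta^0\in\Theta\subseteq\mathbb R^K$ and pad the regressors with zeros. With instruments $z_{j,t}\in\mathbb R^{q_j}$, this gives
$$y_{j,t}=x_{j,t}^\top\theta^0+\varepsilon_{j,t},\qquad \mathsf E(z_{j,t}\varepsilon_{j,t})=0,\qquad q=\textstyle\sum_jq_j\ge K.$$
Only this form is used below, so the general linear system of CHW (Appendix D.1) is also covered.

### 2.2 Estimation

Stacking over $j$, put
$$\hat g(\theta)=[\mathsf E_nz_{j,t}(y_{j,t}-x_{j,t}^\top\theta)]_{j=1}^p,\qquad J_t=-[z_{j,t}x_{j,t}^\top]_{j=1}^p,\qquad G=\mathsf EJ_t,\qquad \bar G=\mathsf E_nJ_t.$$
Then
$$\hat g(\theta)=\hat g(\theta^0)+\bar G(\theta-\theta^0).\tag{1}$$
Split $\theta$ into the target $\theta_1\in\mathbb R^{K_1}$ and the nuisance $\theta_2$. Split the columns of $J_t$, $G$ and $\bar G$ accordingly. With $\Omega$ the covariance matrix of $[z_{j,t}\varepsilon_{j,t}]_{j=1}^p$, define
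$$\Upsilon=\Omega^{-1},\qquad \Pi=(G_1^\top\Upsilon G_1)^{-1},\qquad \Xi=(G_2^\top\Upsilon G_2)^{-1},$$
$$\begin{aligned}A&=G_1^\top\Upsilon-G_1^\top\Upsilon G_2\Xi G_2^\top\Upsilon,&F&=-G_1^\top\Upsilon G_2\Xi G_2^\top\Upsilon G_1,\\ B&=\Pi(I+F\Pi)^{-1},&H&=BA.\end{aligned}\tag{2}$$
Since $AG_1=\Pi^{-1}+F=B^{-1}$ and $AG_2=0$,
$$HG=(I,\,0).\tag{3}$$

The estimator of CHW is computed in two steps.

1. **[Estimation]** The generalized Dantzig selector (GDS) $\hat\theta$ minimizes $|\theta|_1$ over $\Theta$ subject to $|\hat g(\theta)|_\infty\le\lambda_n$.

2. **[Debiasing]** For $i=1,2$, obtain $\hat G_i$ from $\bar G_i$ by setting to zero the entries of modulus at most $T_i$. Then estimate $X=\Upsilon,\Pi,\Xi$ in turn, from the inputs
$$\hat\Sigma_\Upsilon=\hat\Omega,\qquad\hat\Sigma_\Pi=\hat G_1^\top\hat\Upsilon\hat G_1,\qquad\hat\Sigma_\Xi=\hat G_2^\top\hat\Upsilon\hat G_2,$$
where $\hat\Omega$ is the sample analogue of $\Omega$. The method is CLIME (Cai et al., 2011): $\tilde X$ minimizes $\sum_{j,k}|\tilde X_{jk}|$ subject to $|\hat\Sigma_X\tilde X-I|_{\max}\le\ell_n^X$, and $\hat X_{jk}=\hat X_{kj}$ is whichever of $\tilde X_{jk},\tilde X_{kj}$ has smaller modulus. Insert the five estimates in (2) to get $\hat A,\hat F,\hat B,\hat H$, and set
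$$\check\theta_1=\hat\theta_1-\hat H\hat g(\hat\theta).$$

## 3 Main Results

**Definition 3.1 (Dependence Adjusted Norm).** Let $Y_t=f(\dots,\xi_{t-1},\xi_t)$ be a scalar, vector or matrix process with i.i.d. innovations $\xi_t$. Let $Y_t^*$ result from replacing $\xi_0$ by an independent copy. Put
$$\|Y_\cdot\|_{r,\varsigma}=\sup_{d\ge0}\,(d+1)^\varsigma\sum_{t\ge d}\big\||Y_t-Y_t^*|_{\max}\big\|_r.$$

The assumptions are as follows.

**(B1) (Dependency)** The data are a process of this form. For some $r>2$ and $\varsigma>1/2-1/r$, the norms $\Psi_i=\|J_{i,\cdot}\|_{r,\varsigma}$, $i=1,2$, are finite. The largest $\|\cdot\|_{2,\varsigma}$ norm of an entry of $J_t$ is $\Phi\lesssim1$. With $P_n=q\vee n\vee e$ and a large constant $c$, write
$$\epsilon_{n,i}=c\{\Phi n^{-1/2}(\log P_n)^{1/2}+\Psi_in^{1/r-1}(\log P_n)^{3/2}\},\qquad\epsilon_n=\epsilon_{n,1}\vee\epsilon_{n,2}.$$

**(B2) (Sparsity and Identification)** The vector $\theta^0$ vanishes outside a set $\mathcal I$ of size $s$. For a constant $c_0>0$ and $a\in\{1,2\}$, one has $|Gv|_\infty\ge c_0s^{-1/a}|v|_a$ whenever $|v_{\mathcal I^c}|_1\le|v_{\mathcal I}|_1$.

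**(B3) (Population Matrices)**

- (i) The eigenvalues of $\Omega$, $G_1^\top G_1$ and $G_2^\top G_2$ are bounded away from $0$ and $\infty$, and $|(I+F\Pi)^{-1}|_2\lesssim1$.
- (ii) For some $b\in[0,1)$ and $X=\Upsilon,\Pi,\Xi$, each column $v$ of $X$ has $|v|_1\le M$ and $\sum_k|v_k|^b\le s_X$.
- (iii) For some $l\in[0,1)$, each row and each column $v$ of $G_i$ has $\sum_k|v_k|^l\le L_i$.

**(B4) (Regularization Parameters)** The thresholds are $T_i=2\epsilon_{n,i}$, and $\mathrm P(|\hat g(\theta^0)|_\infty\le\lambda_n)\ge1-\alpha$. With probability tending to one, $M|\hat\Sigma_X-X^{-1}|_{\max}\le\ell_n^X$ for $X=\Upsilon,\Pi,\Xi$.

**(B5) (Rates)** One has $d_n:=s(\lambda_n+\epsilon_n)\lesssim\ell_n^\Upsilon$ and
$$\eta_n:=\sum_{i=1,2}L_i\epsilon_{n,i}^{1-l}+\sum_{X=\Upsilon,\Pi,\Xi}s_X(M\ell_n^X)^{1-b}\to0.$$

Each condition is imposed by CHW, either in (A1)–(A8) or in the statements that define the symbols in their bound. In particular, the thresholds and (B3)(iii) come from their Lemma A.13, whose sparse case is $l=0$, and they make parallel assumptions on $G_2$ and $\Xi$. The lower bound on $\ell_n^\Upsilon$ is weaker than the one in their Lemma A.12. The condition $\eta_n\to0$ is their requirement that $\rho_{n,2}^F$ and $\rho_{n,2}^\Pi$ vanish; see their (A8)(v), Lemma A.14 and Remark A.1.

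By (B3), $M\gtrsim1$ and $s_\Upsilon\gtrsim1$. Hence (B5) gives
$$d_n\lesssim\eta_n\to0.\tag{4}$$

### 3.1 Consistency of the GDS Estimator

Let $\mathcal E_n$ be the event that, for all $i$ and $X$,
$$|\hat g(\theta^0)|_\infty\le\lambda_n,\qquad|\bar G_i-G_i|_{\max}\le\epsilon_{n,i},\qquad M|\hat\Sigma_X-X^{-1}|_{\max}\le\ell_n^X.\tag{5}$$

**Lemma 3.1 (Concentration).** *Under (B1), the middle inequality in (5) holds with probability tending to one. If (B4) also holds, then $\mathrm P(\mathcal E_n)\ge1-\alpha-o(1)$.*

**Theorem 3.1 (Consistency).** *Suppose that (B2) and the first two inequalities in (5) hold. Then, for $a\in\{1,2\}$,*
$$|\hat\theta-\theta^0|_a\le2c_0^{-1}s^{1/a}(\lambda_n+\epsilon_n|\theta^0|_1).$$
*If $s\epsilon_n\le c_0/2$, then also $|\hat\theta-\theta^0|_a\le4c_0^{-1}s^{1/a}\lambda_n$.*

The first bound contains Theorem 3.1 of CHW, who take $|\theta^0|_1\lesssim s$.

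### 3.2 Inference Theory for the Debiased Estimator

#### 3.2.1 Linearization

Let $\iota\ge|A|_\infty$, $\kappa\ge1\vee|B|_\infty$ and $\nu\ge1\vee|F|_\infty$, and put
$$\Lambda=1\vee M\vee\max_i(|G_i|_1\vee|G_i|_\infty),\qquad\tau_n=\sqrt{(\log q)/n}.$$
The quantities $\iota,\kappa,\nu,\Lambda$ may grow with $n$. Requiring $\kappa\ge1$ affects only constants, because $|B|_\infty\ge|B|_2\gtrsim1$ by (B3)(i).

**Theorem 3.2 (Linearization).** *Assume (B1)–(B5) and write*
$$\check\theta_1-\theta_1^0=-(AG_1)^{-1}A\,\hat g(\theta^0)+r_n.$$
*The following statements hold on $\mathcal E_n$.*

*(i) Let $\rho_{n,2}^A$ and $\rho_{n,2}^B$ be any rates such that*
$$|\hat A-A|_\infty+|A|_\infty d_n\lesssim_{\mathrm P}\rho_{n,2}^A,\qquad|\hat B-B|_\infty\lesssim_{\mathrm P}\rho_{n,2}^B.\tag{6}$$
*Then $|r_n|_\infty\lesssim_{\mathrm P}\{\rho_{n,2}^B\iota+(\kappa+\rho_{n,2}^B)\rho_{n,2}^A\}\lambda_n$. In particular, for $\lambda_n\lesssim\tau_n$,*
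$$|r_n|_\infty\lesssim_{\mathrm P}\varrho_{n,2}:=\{\rho_{n,2}^B\iota+(\kappa+\rho_{n,2}^B)\rho_{n,2}^A\}\,\tau_n.\tag{7}$$

*(ii) Condition (6) is always satisfied by*
$$\rho_{n,2}^A=(\iota+\Lambda^5)\eta_n,\qquad\rho_{n,2}^B=\sqrt{K_1}\,\eta_n.$$
*If $\zeta_n:=\kappa(\nu^2+\Lambda^6)\eta_n\to0$, one may instead take the dimension-free rate $\rho_{n,2}^B=\kappa\zeta_n$.*

**Remark 3.1 (Relation to the Original Statement).** CHW bound the remainder by $\varrho_{n,1}+\varrho_{n,2}$. Here $\varrho_{n,1}$ is a further nonnegative term, and $\varrho_{n,2}$ is the expression in (7), with $\rho_{n,2}^A$ and $\rho_{n,2}^B$ introduced as rates for $|\hat A-A|_\infty$ and $|\hat B-B|_\infty$.

- (a) The order $\lambda_n\lesssim\tau_n$ is the one they prescribe under (A7); see their Remark 2.1 and the discussion after their Theorem 3.1. Larger values are discussed in Remark A.1 below.

- (b) Their proof also works on an event of probability $1-\alpha-o(1)$, since it invokes the consistency theorem. If $\alpha\to0$, the bounds are unconditional.

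- (c) The summand $|A|_\infty d_n$ in (6) costs nothing. Their formula for $\rho_{n,2}^A$ is $|A|_0\rho_n^A$ or $\iota(\rho_n^A)^{1-l}$, for a rate $\rho_n^A\gtrsim\ell_n^\Upsilon\gtrsim d_n$. They assume $|A|_{\max}\lesssim1$, so both expressions are $\gtrsim|A|_\infty d_n$.

Thus, whenever their closed forms are valid rates, (7) is their conclusion with $\varrho_{n,1}$ removed. The closed forms are not always valid. They are argued by analogy with thresholding, although $\hat A$ and $\hat B$ are not thresholded, and Appendix B shows that the theorem is false if they are inserted literally. Part (ii) supplies proved replacements.

**Remark 3.2 (The Final Rate).** CHW make their bound explicit in their Remark A.5. In that setting,
$$\Lambda,\ s_X,\ L_i,\ \iota,\ |A|_0\lesssim s,\qquad\kappa\lesssim1,\qquad l\le b,\qquad\lambda_n,\epsilon_n\lesssim\tau_n,\qquad\ell_n^X\lesssim s^{6-2b}\tau_n^{1-b}.$$
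Hence $\eta_n\lesssim\bar\eta_n:=s^{(7-2b)(1-b)+1}\tau_n^{(1-b)^2}$. Since $A$ has full row rank, $K_1\le|A|_0\lesssim s$. Part (ii) gives $\rho_{n,2}^A\lesssim s^5\eta_n$ and $\rho_{n,2}^B\lesssim\sqrt s\,\eta_n$, so
$$|r_n|_\infty\lesssim_{\mathrm P}s^{11/2}\bar\eta_n\tau_n.$$
Their bound for $\varrho_{n,2}$ alone is $s^6\bar\eta_n\tau_n$, so their final rate follows.

#### 3.2.2 Simultaneous Inference

CHW take the Gaussian approximation and the block bootstrap for the leading term from earlier work, and those results are not reproved here. The link to Theorem 3.2 is anti-concentration. For $N$ jointly Gaussian standard normal variables, the largest modulus falls in any given interval of length $e$ with probability $\lesssim e\sqrt{\log(2N)}$ (Chernozhukov, Chetverikov and Kato, 2015). The asymptotic variances $B_{kk}$ are bounded below by (B3)(i). A Gaussian approximation for the largest of $N$ standardized leading terms therefore passes to $\check\theta_1$ once $\alpha\to0$ and $\sqrt{n\log(2N)}\,\varrho_{n,2}\to0$.

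# Appendix

## A Detailed Proofs

### A.1 A Useful Lemma

This is the only outside result used to prove Theorems 3.1 and 3.2.

**Lemma A.1 (Zhang and Wu, 2017, Theorem 6.2(i)).** *Let $Y_t\in\mathbb R^N$ be a centered process as in Definition 3.1, and let $r>2$ and $\varsigma>1/2-1/r$. Put $\Psi=\|Y_\cdot\|_{r,\varsigma}$ and $\Phi=\max_k\|Y_{k,\cdot}\|_{2,\varsigma}$. There are $C,c'>0$, depending only on $r$ and $\varsigma$, such that*
$$\mathrm P\Big(\Big|\sum_{t=1}^nY_t\Big|_\infty\ge x\Big)\le\frac{Cn\log^{r/2}(eN)\,\Psi^r}{x^r}+C\exp\Big(-\frac{c'x^2}{n\Phi^2}\Big)$$
*for all $x\ge C\{\Phi\sqrt{n\log(eN)}+\Psi n^{1/r}\log^{3/2}(eN)\}$.*

### A.2 Proofs of Section 3.1

**Proof of Lemma 3.1.** Apply Lemma A.1 to $J_{i,t}-G_i$, with $N\le q^2$ and $x=n\epsilon_{n,i}$. The resulting bound is $\lesssim(\log P_n)^{-r}+P_n^{-c'c^2}\to0$. The other two inequalities in (5) are covered by (B4). ∎

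**Proof of Theorem 3.1.** Put $h=\hat\theta-\theta^0$. Since $\theta^0$ is feasible, $|\hat\theta|_1\le|\theta^0|_1$. Hence $|h_{\mathcal I^c}|_1\le|h_{\mathcal I}|_1$ and $|h|_1\le2|\theta^0|_1$. By (1), $|\bar Gh|_\infty\le2\lambda_n$, so (B2) gives
$$c_0s^{-1/a}|h|_a\le|Gh|_\infty\le2\lambda_n+\epsilon_n|h|_1.$$
This proves the first bound. If $s\epsilon_n\le c_0/2$, the left inequality with $a=1$ gives $\epsilon_n|h|_1\le|Gh|_\infty/2$. Then $|Gh|_\infty\le4\lambda_n$, which proves the second. ∎

### A.3 Proofs of Section 3.2

#### A.3.1 Sparse Matrix Estimation

**Lemma A.2.** *Under (B3) and (B4), on $\mathcal E_n$, each $X\in\{G_1,G_2,\Upsilon,\Pi,\Xi\}$ satisfies*
$$|\hat X-X|_1\vee|\hat X-X|_\infty\vee|\hat X-X|_2\le4\eta_n.$$

**Proof.** Since $|\cdot|_2^2\le|\cdot|_1|\cdot|_\infty$, it suffices to bound row and column sums. Both cases use the inequality
$$\sum_k(|v_k|\wedge e)\le e^{1-b}\sum_k|v_k|^b\qquad(e\ge0,\ 0\le b<1).\tag{A.1}$$

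*Thresholding.* Let $v$ be a row or column of $G_i$, and let $e=\epsilon_{n,i}$. If entry $k$ is kept, then $|v_k|>e$ and its error is at most $e$. Otherwise its error is $|v_k|\le3e$. In both cases the error is at most $3(|v_k|\wedge e)$. By (A.1), with $l$ in place of $b$, $|\hat v-v|_1\le3L_ie^{1-l}$.

*CLIME.* Write $\hat\Sigma=\hat\Sigma_X$ and $\ell=\ell_n^X$. The matrix $X$ is feasible, because $|\hat\Sigma X-I|_{\max}\le|\hat\Sigma-X^{-1}|_{\max}M\le\ell$. The program separates over columns, so no column of $\tilde X$ has larger $\ell_1$ norm than the same column of $X$. In particular $|\tilde X|_1\le M$, and the identity
$$\tilde X-X=X(\hat\Sigma\tilde X-I)+X(X^{-1}-\hat\Sigma)\tilde X$$
gives $|\tilde X-X|_{\max}\le e:=2M\ell$.

Symmetrization increases no modulus, and it preserves this bound because $X$ is symmetric. Corresponding columns $\hat v,v$ of $\hat X,X$ therefore satisfy $|\hat v|_1\le|v|_1$ and $|\hat v-v|_\infty\le e$. By the triangle inequality,
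$$|\hat v_k-v_k|+|v_k|-|\hat v_k|\le2(|v_k|\wedge e).$$
Summing over $k$ and using (A.1) gives $|\hat v-v|_1\le2s_Xe^{1-b}$. The rows follow by symmetry. ∎

#### A.3.2 Proof of the Main Theorem

**Proof of Theorem 3.2.** Work on $\mathcal E_n$, with $n$ large.

*Part (i).* Put $h=\hat\theta-\theta^0$. By (3), $\hat\theta_1-\theta_1^0=HGh$. By (1), $\hat g(\theta^0)=\hat g(\hat\theta)-\bar Gh$. Therefore
$$r_n=HGh-\hat H\hat g(\hat\theta)+H\hat g(\theta^0)=(H-\hat H)\hat g(\hat\theta)+H(G-\bar G)h.\tag{A.2}$$
The definition of $\hat\theta$ gives $|\hat g(\hat\theta)|_\infty\le\lambda_n$. Theorem 3.1 and (4) give
$$|(G-\bar G)h|_\infty\le\epsilon_n|h|_1\le4c_0^{-1}d_n\lambda_n.$$
Since $\hat H-H=(\hat B-B)A+\hat B(\hat A-A)$, it follows that
$$|r_n|_\infty\le\big\{\iota|\hat B-B|_\infty+(\kappa+|\hat B-B|_\infty)|\hat A-A|_\infty+4c_0^{-1}\kappa|A|_\infty d_n\big\}\lambda_n.$$
Now insert (6).

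*Part (ii).* Let $\|\cdot\|$ denote either $|\cdot|_\infty$ or $|\cdot|_2$. In the second case read $\Lambda,\kappa,\nu$ as constants, which (B3)(i) permits. In either norm, the five matrices of Lemma A.2 and their transposes have size at most $\Lambda$ and error at most $4\eta_n\le\Lambda$.

By (2), $A$ is a difference of products of at most six of these matrices, and $-F$ is a product of seven. Replacing one factor at a time gives
$$\|\hat A-A\|\lesssim\Lambda^5\eta_n,\qquad\|\hat F-F\|\lesssim\Lambda^6\eta_n.$$
Together with (4), this proves the claim on $\rho_{n,2}^A$. It also gives $|\hat F\hat\Pi-F\Pi|_2\to0$, so $\hat B$ is well defined by (B3)(i).

The definitions give $\hat B=(I-\hat B\hat F)\hat\Pi$ and $B=\Pi(I-FB)$. Hence
$$\hat B-B=(I-\hat B\hat F)(\hat\Pi-\Pi)(I-FB)-\hat B(\hat F-F)B.$$
If $\zeta_n\to0$, then $\|\hat F\|\lesssim\nu$, and so
$$\|\hat B-B\|\lesssim(1+\|\hat B\|)\zeta_n\le(2\kappa+\|\hat B-B\|)\zeta_n.$$
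Absorbing the last term yields $\|\hat B-B\|\lesssim\kappa\zeta_n$. In the row-sum norm this is the dimension-free rate. In the spectral norm the condition reads $\eta_n\to0$ and always holds. Thus $|\hat B-B|_\infty\le\sqrt{K_1}\,|\hat B-B|_2\lesssim\sqrt{K_1}\,\eta_n$. ∎

#### A.3.3 An Additional Remark

**Remark A.1 (Oversized $\lambda_n$).** The term $\varrho_{n,1}$ of CHW matters only if $\lambda_n$ exceeds the prescribed order. Its definition gives $\varrho_{n,1}\gtrsim\eta_nd_n$. Suppose that
$$|\hat g(\theta^0)|_\infty\lesssim_{\mathrm P}\tau_n,\qquad|\bar G-G|_{\max}\lesssim_{\mathrm P}\tau_n.\tag{A.3}$$
Substituting (1) in (A.2) gives
$$r_n=(H-\hat H)\hat g(\theta^0)+(H-\hat H)Gh-\hat H(\bar G-G)h.$$
The first term is $\lesssim_{\mathrm P}\varrho_{n,2}$. The second is at most $|\hat H-H|_2|G|_2|h|_1\lesssim\eta_nd_n$. The third is $\lesssim_{\mathrm P}(\kappa|A|_\infty+|\hat H-H|_\infty)d_n\tau_n\lesssim_{\mathrm P}\varrho_{n,2}$. So $|r_n|_\infty\lesssim_{\mathrm P}\varrho_{n,1}+\varrho_{n,2}$ without the condition $\lambda_n\lesssim\tau_n$.

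To check (A.3), apply Lemma A.1 to each entry and take a union bound. Assumption (A7) of CHW implies $q\to\infty$ and $qn^{1-r/4}\to0$. This gives the first half of (A.3), using moments of order $r/2$. It also implies $q^2n^{1-r/2}\to0$, which gives the second half if the entries of $J_t$ have bounded $\|\cdot\|_{r,\varsigma}$ norms. That extra moment condition is used only in this remark.

## B Supplementary Discussion: A Counterexample

This appendix shows that the correction in Remark 3.1 is necessary. It is not used in the proofs above. The example is a single equation in the general linear system that the theorem of CHW is stated to cover.

*The model.* Let $m=\lfloor n^{1/10}\rfloor$, let $\mathbf 1\in\mathbb R^m$ be the vector of ones, and put $v=\mathbf 1/\sqrt m$. Take $q=K=m+1$, $K_1=1$ and
$$G=\begin{pmatrix}1&0\\ v&I-2vv^\top\end{pmatrix}.$$
Let $(z_t,\varepsilon_t)$ be i.i.d. standard normal in $\mathbb R^{q+1}$, and set
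$$x_t=-G^\top z_t-(0,\mathbf 1^\top)^\top\varepsilon_t,\qquad y_t=\varepsilon_t,\qquad\theta^0=0,\qquad s=1.$$

*The assumptions.* The moment and dependence conditions of CHW, including (A7), hold with $r=8$, and $\epsilon_n\asymp\tau_n$. Since $G^2=I$ and $|G|_\infty\le4$, one has $|G\theta|_\infty\ge|\theta|_\infty/4$, which gives identification. Moreover,
$$\Upsilon=I,\quad\Xi=I,\quad\Pi=\tfrac12,\quad F=-1,\quad B=1,\quad A=(1,0,\dots,0).$$
So (B3) holds with $b=l=0$, $M=s_X=1$ and $L_i=m+1$.

Choose $\lambda_n\asymp\ell_n^\Upsilon\asymp\tau_n$ and $\ell_n^\Pi\asymp\ell_n^\Xi\asymp\sqrt m\,\tau_n$, with large enough constants. These are the orders given by the tuning rules of CHW. By Lemma A.1, with probability tending to one, $\hat\theta=0$ and $|\hat\Omega-I|_{\max}\le\ell_n^\Upsilon$. The proof of Lemma A.2 then gives $|\hat\Upsilon-I|_2\lesssim\tau_n$. The columns of $\hat G_i-G_i$ have Euclidean norm $\lesssim\sqrt m\,\tau_n$, so (B4) holds, and $|\hat\Xi-I|_2\lesssim\sqrt m\,\tau_n$. Finally, $\eta_n\asymp m\tau_n\to0$.

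Because $|A|_0=1$, the closed forms in Remarks A.1 and A.4 of CHW give $\rho_{n,2}^A\asymp\rho_{n,2}^B\asymp m\tau_n$. With these,
$$\varrho_{n,1}+\varrho_{n,2}\asymp m\tau_n^2\asymp\frac{m\log n}{n}.\tag{B.1}$$

*The remainder.* Put $g=\hat g(\theta^0)$ and $S=\mathsf E_nz_tz_t^\top$. Let $\tilde g$ be $g$ with its first coordinate set to zero. Given the errors, $g$ is centered normal with covariance $n^{-1}(\mathsf E_n\varepsilon_t^2)I$. Hence $|\tilde g|_2^2=(1+o_{\mathrm P}(1))\,m/n$. The standard bound for Gaussian sample covariances gives $|S-I|_2\lesssim_{\mathrm P}\sqrt{m/n}$ (Vershynin, 2018, Theorem 4.6.1).

Here $\bar G_1=SG_1$ and $\bar G_2=SG_2+g\mathbf 1^\top$. Every nonzero entry of $G$ has modulus at least $2/m\gg\epsilon_n$. On $\mathcal E_n$, thresholding therefore sets the first row of $\bar G_2$ to zero and changes nothing else. In spectral norm,
$$\hat G_1=G_1+O_{\mathrm P}(\sqrt m\,\tau_n),\qquad\hat G_2=G_2+\tilde g\mathbf 1^\top+O_{\mathrm P}(\sqrt m\,\tau_n).$$
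Since $|\tilde g\mathbf 1^\top|_2^2\lesssim_{\mathrm P}m^2/n\le\sqrt m\,\tau_n$, expanding (2) gives
$$\hat A-A=-G_1^\top(\tilde g\mathbf 1^\top G_2^\top+G_2\mathbf 1\tilde g^\top)+O_{\mathrm P}(\sqrt m\,\tau_n).$$
Put $\tilde v=(0,v^\top)^\top$. Then $G_2\mathbf 1=-\sqrt m\,\tilde v$, $G_1^\top\tilde v=1$ and $G_1^\top\tilde g=\tilde v^\top g=O_{\mathrm P}(n^{-1/2})$. Consequently,
$$(\hat A-A)g=\sqrt m\,\{(\tilde v^\top g)^2+|\tilde g|_2^2\}+O_{\mathrm P}(m\tau_n^2)=(1+o_{\mathrm P}(1))\frac{m^{3/2}}n.$$
Theorem 3.2(ii) gives $\hat B-1=O_{\mathrm P}(m\tau_n)$, and $Ag=O_{\mathrm P}(n^{-1/2})$. By (A.2) with $h=0$,
$$r_n=-\hat B(\hat A-A)g-(\hat B-1)Ag=-(1+o_{\mathrm P}(1))\frac{m^{3/2}}n.$$
In modulus this exceeds (B.1) by a factor of order $\sqrt m/\log n$, which tends to infinity. ∎
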